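# Sharp limits on predicting the breakdown of ℓ¹–ℓ⁰ equivalence in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $n\times m$ matrix $\Phi$, *local equivalence* holds at a support if $\ell^1$ minimization recovers every vector carried by that support. Tsaig and Donoho proposed to bracket the sparsity at which this breaks down, on typical supports, by solving a modest number of linear programs. We determine how well any polynomial-time method can do this if it must work for every matrix. The answer depends on the field.

For real matrices the limit is a factor of two. Trials with random signs bracket the mean local breakdown point within ratio $2+\varepsilon$, and ratio $2-\varepsilon$ is NP-hard.

For complex matrices even ratio $m^c$ is NP-hard, for some $c>0$, and the limit is a power law. Trials with random phases distinguish breakdown at support density $p$ from reliable equivalence at density $5p^{2/3}$. With $p^{2/3+\varepsilon}$ in its place, and $p$ allowed to be polynomially small, the task is NP-hard.

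We also show that the global breakdown point is NP-hard to bracket within ratio $m^{1-\varepsilon}$. All the hardness results are worst-case, and they hold for matrices with unit-norm columns in general position.

*Keywords:* Basis pursuit; Breakdown point; Null space property; Sectional threshold; Hardness of approximation

## 1. Introduction

Anyone who plans to rely on sparse recovery soon asks how many nonzeros the matrix at hand will tolerate. The customary way to find out is a crash test. One draws a random sparse $\alpha_0$, forms $y=\Phi\alpha_0$, solves

$$(P_1)\qquad \min\|\alpha\|_1\quad\text{subject to }\Phi\alpha=y,$$

and adds nonzeros until the answer comes back wrong.

Such a test tries one pattern of signs or phases on each support. Actual signals have no obligation to choose their signs at random, and there are too many patterns to try them all. It is natural to hope for a cleverer diagnostic. We show that, in the worst case and under the usual complexity assumption, the crash test is essentially the best there is.

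### 1.1. Three kinds of equivalence

Let $\Phi$ be $n\times m$ with $n<m$, real or complex, and take coefficients from the same field. Following Tsaig and Donoho [1], *individual equivalence* holds at $\alpha_0$ if $\alpha_0$ is the unique solution of $(P_1)$. *Local equivalence* holds at a set $I$ if this is so for every $\alpha_0$ supported in $I$. The *global* breakdown point $\mathrm{EBP}$ is the smallest size of a set at which local equivalence fails. When the columns are in general position and $|I|\le n/2$, such an $\alpha_0$ is also the sparsest solution.

Local equivalence fails at $I$ exactly when

$$\|h_I\|_1\ge\|h_{I^c}\|_1\quad\text{for some nonzero }h\in\ker\Phi; \tag{1.1}$$

see [2, Theorem 4.4].

For Gaussian matrices the three notions give the weak, sectional and strong thresholds, studied by Donoho [3] and Stojnic [4]. Chen et al. proved local equivalence on random supports of linear size for subsampled bounded unitary matrices [5]. They also obtained the Gaussian weak threshold for a large class of structured matrices [6].

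For an arbitrary given matrix, work on complexity has centered on global quantities. Tillmann and Pfetsch [7] showed that null space and restricted isometry constants are NP-hard to compute. Bhattiprolu [8] proved conditional inapproximability of the $\ell^2/\ell^1$ distortion of a subspace. At one prescribed $I$, testing (1.1) is a zonotope containment problem, and such problems are coNP-complete [9]. These results leave open the question raised by [1], which concerns *typical* supports. There a reduction may choose the matrix but has no control over $I$.

### 1.2. The prediction problem

Let $I_p$ contain each index independently with probability $p$. Let $F(p)$ be the probability that local equivalence fails at $I_p$.

**Definition 1.1.** Put the columns of $\Phi$ in uniformly random order. The *local breakdown point* $\mathrm{LEBP}$ is the least $k$ such that local equivalence fails at the first $k$ columns.

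For ensembles with exchangeable columns this agrees in law with the definition in [1]. Generate the order by independent uniform times in $[0,1]$. The $k$th time has mean $k/(m+1)$ and is independent of the order, so

$$E\,\mathrm{LEBP}=(m+1)\int_0^1(1-F(p))\,dp. \tag{1.2}$$

Since $F$ is nondecreasing, for all $p,q\in[0,1]$,

$$q(1-F(q))\le \frac{E\,\mathrm{LEBP}}{m+1}\le p+1-F(p). \tag{1.3}$$

To *bracket* a quantity within ratio $C$ is to output an interval $[k,Ck]$ containing it. We also use a decision version, which allows gaps other than constant ratios.

**Definition 1.2.** In the problem $\mathrm{Gap}(\psi)$ we are given $\Phi$ and a rational $p>0$ with $p\le q=\psi(p)\le1$. We are promised one of the following and must decide which:

- *breakdown at $p$:* $F(p)\ge1/2$;
- *reliability at $q$:* $F(q)\le q/1000$.

Input matrices have rational real and imaginary parts. We call $\Phi$ *standard* if $n<m\le4n/3$, its columns have unit $\ell^2$ norm, and every $n$ of them are linearly independent. Randomized algorithms may err with probability $1/3$.

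### 1.3. Limits of prediction

Fix $0<\varepsilon<1/3$.

**Theorem 1 (real matrices).**

(a) *In randomized polynomial time one can solve $\mathrm{Gap}(2p)$ and bracket $E\,\mathrm{LEBP}$ within ratio $2+\varepsilon$.*

(b) *$\mathrm{Gap}((2-\varepsilon)p)$ is NP-hard, even for standard matrices and a constant $p=p(\varepsilon)$. It is NP-hard to bracket $E\,\mathrm{LEBP}$ within ratio $2-\varepsilon$ for standard matrices.*

**Theorem 2 (complex matrices).**

(a) *$\mathrm{Gap}(5p^{2/3})$ can be solved in randomized polynomial time.*

(b) *$\mathrm{Gap}(p^{2/3+\varepsilon})$, with $p$ part of the input, is NP-hard even for standard matrices. For an absolute $c>0$, it is NP-hard to bracket $E\,\mathrm{LEBP}$ within ratio $m^c$ for standard matrices.*

**Theorem 3 (global breakdown).** *It is NP-hard to bracket $\mathrm{EBP}$ within ratio $m^{1-\varepsilon}$ for real standard matrices.*

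The hardness statements are the main contribution. The algorithms are simply the crash test, and their analysis rests on a classical coupling.

### 1.4. Implications

The bracket proposed in [1] for the uniform spherical ensemble has ratio about $0.44/0.34\approx1.3$. Theorem 1 shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient rule of that accuracy is valid for all real matrices, whatever statistics it measures. Theorem 2 shows that for complex matrices no constant accuracy is possible. A sharper predictor has to use special properties of the ensemble. Our theorems do not bear on the accuracy of the heuristic at any particular random ensemble.

### 1.5. Contents

Section 2 analyzes the random trials. Section 3 describes how to build standard matrices with a prescribed mode of failure. Section 4 proves Theorems 1(b) and 3, and Section 5 proves Theorem 2(b). Section 6 concludes. The Appendix proves the lemma of Section 3.

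## 2. The experiment

### 2.1. Form of the bounds

A *trial at density $q$* draws a vector $s$ with independent entries. Each entry is zero with probability $1-q$, and otherwise is a uniform sign or phase. Let $J$ be the support of $s$, and put

$$G_s(h)=\operatorname{Re}\sum_i\bar s_ih_i-\|h_{J^c}\|_1,\qquad G(s)=\max\{G_s(h):h\in\ker\Phi,\ \|h\|_1=1\}.$$

If $G(s)\ge0$, then (1.1) holds at $J$. Hence

$$P\{G(s)\ge0\}\le F(q). \tag{2.1}$$

In the real case, $G(s)\ge0$ says precisely that individual equivalence fails at $s$ [2, Theorem 4.30].

**Proposition 2.1.** *For real $\Phi$,*

$$P\{G(s)\ge0\}\ge F(q/2).$$

*For complex $\Phi$,*

$$P\{G(s)\ge q/32\}\ge \frac q{16}\,F(q^{3/2}/9).$$

### 2.2. Derivation of the bounds

We use the coordinate replacement argument behind McDiarmid's clutter percolation theorem [10]. A factor of two for a *fixed* sign pattern appears in the derandomization step of Candès et al. [11].

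For each set $I$ at which local equivalence fails, choose one witness to (1.1) with $\|h\|_1=1$. Call the resulting finite family $\mathcal H$. For $h\in\mathcal H$,

$$1+G_s(h)=\sum_i|h_i|X_i(h),\qquad X_i(h)=|s_i|+\operatorname{Re}(\bar s_ih_i/|h_i|),$$

with the convention $0/|0|=1$. Each $X_i(h)$ has the law of $Y_i=|s_i|+\operatorname{Re}s_i$. We claim that for every $t$,

$$P\Big\{\max_{\mathcal H}\sum_i|h_i|X_i(h)\ge t\Big\}\ge P\Big\{\max_{\mathcal H}\sum_i|h_i|Y_i\ge t\Big\}. \tag{2.2}$$

Replace $Y_i$ by $X_i(h)$ one index at a time, conditioning on the other indices. Before a replacement, the events for the various $h$ have the form $\{a(h)+|h_i|Y_i\ge t\}$. They are nested, so the probability of their union is the largest of their probabilities. The replacement preserves each individual probability, and so cannot decrease that of the union. This proves (2.2).

In the real case $Y$ is twice the indicator of a set distributed as $I_{q/2}$. Taking $t=1$ gives the first bound.

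In the complex case let $\theta=\sqrt{q/8}$ and $I=\{i\in J:|\arg s_i|\le\theta\}$. This is a random set of density $p'=q\theta/\pi\ge q^{3/2}/9$, and $Y_i\ge2-q/16$ on it. Condition on an $I$ at which equivalence fails, and let $h$ be its witness.

If $\|h_I\|_1\ge3/4$, the terms in $I$ alone give $\sum|h_i|Y_i\ge1+q/32$. Otherwise they give at least $1-q/32$. The remaining sum $Z$ lies in $[0,1]$ and has conditional mean at least $(q-2p')/4\ge q/8$. So $Z\ge q/16$ with conditional probability at least $q/16$. Now (2.2) with $t=1+q/32$ gives the second bound. ∎

In words, a phase error $\theta$ costs about $\theta^2$, and the rest of the random support pays back about $q$. This is the source of the exponent $3/2$.

### 2.3. The algorithms

*Proof of Theorems 1(a) and 2(a).* Since $F(p)\le pm$, we may assume $p\ge1/(2m)$.

In the real case, flag a trial if individual equivalence fails, which linear programming decides. In the complex case, $\max(G(s),0)$ is the maximum of the concave function $G_s$ over $\{h\in\ker\Phi:\|h\|_1\le1\}$. After rounding the phases, the ellipsoid method computes it to within $q/100$ in polynomial time. Flag the trial if the computed value exceeds $q/64$.

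Under breakdown at $p$, Proposition 2.1 shows that a trial at density $q$ is flagged with probability at least $q/32$. Under reliability at $q$, (2.1) bounds this probability by $q/1000$. Run $\lceil100/q\rceil$ trials and report breakdown if any is flagged.

For the real bracket, give the randomly ordered columns random signs. Let $\mathrm{IEBP}$ be the first $k$ at which individual equivalence fails. Failure persists as $k$ grows, so the analogue of (1.2) holds. Integrating $F(q/2)\le P\{G(s)\ge0\}\le F(q)$ gives

$$\tfrac12E\,\mathrm{IEBP}\le E\,\mathrm{LEBP}\le E\,\mathrm{IEBP}.$$

As $1\le\mathrm{IEBP}\le m$, Chebyshev's inequality shows that $O(m/\varepsilon^2)$ samples estimate its mean to the relative accuracy required. ∎

## 3. Designing a failure mode

We cannot choose the support, but we can make some coordinates insensitive to it. If an entry of a null vector is split into many equal pieces, a random support captures a predictable fraction of its mass.

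Let $W$ be an $m_0\times b$ matrix and $\mathcal S$ a subspace of vectors of length $b$. For $\xi\in\mathcal S$, form a vector $h(\xi)$ of length $m=m_0+bL$. Its first $m_0$ coordinates, called *heavy*, hold $W\xi$. The others form $b$ *groups*, and the $g$th group holds $L$ copies of $\xi_g/L$. Let $\varphi(I)$ be the largest fraction of any group that lies in $I$.

**Lemma 3.1.** *Suppose $W$ and $\mathcal S\ne\{0\}$ are given by rational data, and the columns of $W$ have $\ell^2$ norm less than one. Let $L\ge4$ be a power of two and $\gamma\in(0,1)$ be rational. In time polynomial in $m$ and the input length, one can construct a standard $\Phi$ over the same field such that, for every $I$:*

(i) *If some nonzero $\xi\in\mathcal S$ has $W\xi$ supported in $I$ and $\|W\xi\|_1\ge(1+\gamma)\|\xi\|_1$, then local equivalence fails at $I$.*

(ii) *If local equivalence fails at $I$, then some nonzero $\xi\in\mathcal S$ has*

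$$\|(W\xi)_I\|_1\ge(1-2\varphi(I)-\gamma)\|\xi\|_1.$$

The kernel of $\Phi$ is a tiny perturbation of $h(\mathcal S)$; see the Appendix.

## 4. Real matrices

### 4.1. Comparing two norms

**Lemma 4.1.** *For each constant $C>1$, given rational matrices $A,B$ with $B$ injective, it is NP-hard to distinguish*

- *Yes: $\|Ay\|_1\ge C\|By\|_1$ for some $y\ne0$;*
- *No: $\|Ay\|_1\le\|By\|_1$ for all $y$.*

*Proof.* We combine the Max-Cut gadget used for sparsest cut in [12] with tensor powers. Write $R(A,B)=\max_{y\ne0}\|Ay\|_1/\|By\|_1$.

Take a graph with $e$ edges, degrees $d_v>0$, and a maximum cut of $\chi e$ edges. On vectors $y=(t,(y_v))$ define $A,B$ by

$$\|Ay\|_1=2e|t|+\sum_{uv}|y_u-y_v|,\qquad \|By\|_1=\sum_v\frac{d_v}2\big(|y_v-t|+|y_v+t|\big),$$

where the first sum is over edges. With $D=\sum_vd_v(|y_v|-|t|)_+$ we have $\|By\|_1=2e|t|+D$.

Truncating each $y_v$ to $[-|t|,|t|]$ changes the edge sum by at most $D$. By convexity the truncated sum is at most $2\chi e|t|$. Hence $R(A,B)\le1+\chi$, and a maximum cut gives equality.

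There are rational constants $\chi_0<\chi_1$ for which it is NP-hard to distinguish $\chi\le\chi_0$ from $\chi\ge\chi_1$ [13]. Moreover, $R$ is multiplicative under tensor products. Indeed, working first by columns and then by rows, with entrywise norms,

$$\|AYA'^T\|_1\le R(A,B)\|BYA'^T\|_1\le R(A,B)R(A',B')\|BYB'^T\|_1,$$

and a rank-one $Y$ attains equality. Take a sufficiently large fixed tensor power and rescale $A$. ∎

### 4.2. The construction

Let $A$ have $r$ rows. Choose an integer $M$ and a rational $\kappa>\sqrt M$. Introduce unknowns $y$ and $z_{a,S}$, for $1\le a\le r$ and $S\subseteq\{1,\dots,M\}$, subject to

$$\sum_Sz_{a,S}=(Ay)_a.$$

Let $\mathcal S$ consist of the vectors $\xi=\kappa\,(z,By)$. The heavy coordinates form $r$ blocks of length $M$, with

$$(W\xi)_{a,i}=\sum_{S\ni i}z_{a,S}.$$

The columns of $W$ have norm at most $\sqrt M/\kappa<1$. Given $I$, let $k_{\min}$ and $k_{\max}$ be the smallest and largest numbers of its elements in a block.

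In the Yes case, take the promised $y$. Put $z_{a,S}=(Ay)_a$ when $S$ is the part of block $a$ lying in $I$, and $z_{a,S}=0$ otherwise. Then $W\xi$ is supported in $I$, and

$$\|W\xi\|_1\ge\frac{k_{\min}}{\kappa(1+1/C)}\|\xi\|_1. \tag{4.1}$$

In the No case, use the identity

$$2(W\xi)_{a,i}=(Ay)_a+\sum_{S\ni i}z_{a,S}-\sum_{S\not\ni i}z_{a,S}.$$

It shows that every $\xi\in\mathcal S$ obeys

$$\|(W\xi)_I\|_1\le\frac{k_{\max}}2\big(\|Ay\|_1+\|z\|_1\big)\le\frac{k_{\max}}{2\kappa}\|\xi\|_1. \tag{4.2}$$

So about $\kappa$ elements per block cause failure in one case, while about $2\kappa$ are needed in the other.

### 4.3. Local breakdown

*Proof of Theorem 1(b).* Fix a small rational $0<\rho\le1/25$ and set

$$C=1/\rho,\quad\gamma=\rho,\quad\kappa=\rho M,\quad p=(1+4\rho)\rho,\quad q=(2-16\rho)\rho.$$

At either density, call the support *typical* if every block count is within $\rho^2M$ of its mean and $\varphi\le3\rho$. By Hoeffding's inequality, it is atypical with probability at most

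$$2re^{-2\rho^4M}+be^{-2\rho^2L}.$$

We can make this at most $\rho^2/1000$, and ensure $\kappa>\sqrt M$, with $M=O_\rho(\log 2r)$ and $L=O_\rho(\log 2b)$. The construction then has polynomial size. Apply Lemma 3.1.

In the Yes case, a typical $I_p$ has $k_{\min}\ge(1+3\rho)\kappa$. The ratio in (4.1) is at least $1+\rho$, so equivalence fails by (i). Thus $F(p)\ge1-\rho^2/1000$.

In the No case, a typical $I_q$ has $k_{\max}\le(2-15\rho)\kappa$. The ratio in (4.2) is less than $1-7\rho\le1-2\varphi-\gamma$, so equivalence holds by (ii). Thus $F(q)\le\rho^2/1000\le p/1000$.

By (1.3), $E\,\mathrm{LEBP}/(m+1)$ is at most $(1+5\rho)\rho$ in the first case and at least $(2-17\rho)\rho$ in the second. The ratio of these bounds and the ratio $q/p$ both exceed $2-\varepsilon$ for small $\rho$. ∎

### 4.4. Global breakdown

*Proof of Theorem 3.* Take $M=3$, $\kappa=2$, $C=4$ and $\gamma=1/8$.

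In the Yes case, let $I$ consist of all the heavy coordinates. The ratio in (4.1) is $6/5$, so $\mathrm{EBP}\le3r$.

In the No case, the ratio in (4.2) is at most $3/4$. By (ii), failure requires $\varphi(I)\ge1/16$, so $\mathrm{EBP}\ge L/16$.

Since $m\le(3r+b)L$, the gap $L/(48r)$ exceeds $m^{1-\varepsilon}$ once $L^\varepsilon>48r(3r+b)$. Such an $L$ can be taken of polynomial size. ∎

## 5. Complex matrices

A block of $w$ complex coordinates can store one of very many symbols in its relative phases. Storing two symbols at once causes cancellation, which a witness to (1.1) will be unable to afford. We give each unknown of a constraint system many such blocks. At the lower density, at least one block per unknown lies in the support, and a solution can be stored. At the higher density, the available blocks store only a short *list* of symbols per unknown.

We therefore need constraints that remain sound against lists nearly as large as the alphabet. Soundness against lists of bounded size is the subject of the "baby PCP" theorem of Barto and Kozik [14]. We obtain the version needed here by combining local distributions in the style of Sherali and Adams [15] with polynomial fingerprints.

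### 5.1. Parameters and fingerprints

Fix an integer $w\ge3$. Take a 3-SAT formula with $N$ variables and at most $N$ clauses. By padding, we may assume $N$ is a large power of two. Set

$$\beta=\frac1{50N^3},\qquad M=10^6wN^{10},\qquad Q=M^w,$$

$$p=M^{-(3w-1)},\qquad q=M^{-(2w+1)},\qquad R=Mp^{-w},\qquad \ell=2Rq^w=2M^{(w-1)^2}.$$

Let $K$ be a prime in $[Q^{w-1}/2,Q^{w-1}]$. Substitution gives

$$\ell N/K\le\beta^3,\qquad 96NwQ^2q\le\beta,\qquad 6q(10N)^5\le\beta. \tag{5.1}$$

Place the Boolean variables at the leaves of a complete binary tree. If $x$ assigns bits $x_0,x_1,\dots$ to the $|u|$ leaves below a node $u$, its *fingerprint* at $t\in\mathbb Z_K$ is

$$f_u(x;t)=\sum_ix_it^i\in\mathbb Z_K.$$

An assignment to a larger set of leaves is first restricted to those below $u$. Two distinct assignments below $u$ have the same fingerprint for fewer than $N$ values of $t$.

A *site* is a pair $v=(u,t)$, and $V=(2N-1)K$ is the number of sites. A *labeling* of a set $T$ of sites gives each site a copy number in $\{1,\dots,R\}$ and a value in $\mathbb Z_K$. It is *admissible* if the values obey the following rules whenever the sites concerned lie in $T$:

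1. Values at a leaf are $0$ or $1$ and do not depend on $t$.
2. If $u$ has left and right children $u'$ and $u''$, the values $j,j',j''$ at $(u,t),(u',t),(u'',t)$ satisfy $j=j'+t^{|u'|}j''$.
3. Values at the leaves of a clause satisfy that clause.

### 5.2. The construction

*The subspace.* For each $T$ with $1\le|T|\le5$, let $\mu_T$ be a complex measure on the admissible labelings of $T$. Require that its marginal on each nonempty $T'\subset T$ equal $\mu_{T'}$. Write $|\mu_T|$ for its entrywise modulus and $\|\mu_T\|$ for its $\ell^1$ norm.

To define weights, draw $t_1,\dots,t_5$ independently and uniformly from $\mathbb Z_K$. Independently draw five uniform pairs $(u,i)$, each consisting of a node and an index in $\{1,\dots,5\}$. The corresponding sites $(u,t_i)$ form a random set $T$, and the first of them is uniform over all sites. Let $\omega(T)>0$ be the probability of $T$, and let $\omega(v\mid T)$ be the conditional probability that the first site is $v$.

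The space $\mathcal S$ consists of the vectors with entries $\xi_{T,\sigma}=\omega(T)\mu_T(\sigma)$. It is nonzero: on five root sites take a product of five nonzero measures of total mass zero, and let all other $\mu_T$ vanish.

*The phase code.* The $Q$ numbers $(Q+\mathrm ik)/(Q-\mathrm ik)$, $1\le k\le Q$, have modulus one and are at least $1/Q$ apart. Choose distinct vectors $c_j\in\mathbb C^w$, $j\in\mathbb Z_K$, with first entry $1$ and other entries among these numbers. Comparing the first coordinate with one where $c_j$ and $c_{j'}$ differ gives

$$\|c_j-\zeta c_{j'}\|_2^2\ge\frac1{2Q^2}\qquad(j\ne j',\ |\zeta|=1).$$

It follows that, for all $z\in\mathbb C^K$,

$$\frac1w\Big\|\sum_jz_jc_j\Big\|_1\le\|z\|_1-\frac{\|z\|_1-\|z\|_\infty}{8wQ^2}. \tag{5.2}$$

To see this, normalize $\|z\|_1=1$ and write $z_j=|z_j|\zeta_j$ and $x=\sum z_jc_j$. Then

$$w-\|x\|_1\ge\frac12\sum_i(1-|x_i|^2)=\frac14\sum_{j,j'}|z_j||z_{j'}|\,\|\zeta_jc_j-\zeta_{j'}c_{j'}\|_2^2\ge\frac{1-\|z\|_\infty}{8Q^2}.$$

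*The heavy coordinates.* There is a block of $w$ coordinates for each site $v$ and copy number $a$. For each $v\in T$ with $\sigma(v)=(a,j)$, column $(T,\sigma)$ of $W$ has the vector $(1+q)\omega(v\mid T)c_j/w$ in block $(v,a)$. Its other entries vanish, so its squared norm is at most $(1+q)^2/w<1$. Consistency of the marginals gives

$$(W\xi)_{v,a}=\frac{1+q}{wV}\sum_j\mu_v(a,j)\,c_j. \tag{5.3}$$

Apply Lemma 3.1 with $\gamma=q$ and with $L$ a power of two in $[M/q,2M/q]$. The resulting matrix has $m\le M^{C_w}$ columns, where $C_w$ depends only on $w$.

### 5.3. A satisfying assignment causes breakdown

For a given site, the number of blocks contained in $I_p$ is binomial with mean $Rp^w=M$. With probability at least $1-me^{-M}$, every site $v$ has such a block, with copy number $a_v$ say.

If $x$ satisfies the formula, label $v=(u,t)$ by $(a_v,f_u(x;t))$. Let each $\mu_T$ be the unit point mass at this labeling. Then $\|\xi\|_1=1$, while $W\xi$ is supported in $I_p$ and has $\ell^1$ norm $1+q$. By Lemma 3.1(i),

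$$F(p)\ge1-me^{-M}. \tag{5.4}$$

### 5.4. Breakdown produces short lists

Call $I$ *typical* if $\varphi(I)\le2q$ and no site has more than $\ell$ blocks contained in $I$. By Chernoff's bound, $I_q$ is atypical with probability at most $me^{-M/3}$.

Suppose local equivalence fails at a typical $I$. We will show that the formula is satisfiable.

Lemma 3.1(ii) supplies measures with $\sum_T\omega(T)\|\mu_T\|=1$ and $\|(W\xi)_I\|_1\ge1-5q$. For each block $(v,a)$ contained in $I$, select a value $j$ maximizing $|\mu_v(a,j)|$. The selected values form a list $\Lambda_v$ of size at most $\ell$. Let $o_v$ be the $|\mu_v|$-mass of the labels whose value is outside $\Lambda_v$.

Apply (5.2) to the blocks contained in $I$. In any other block at least one coordinate is missing, which gives the bound $(1-1/w)\|z\|_1$ instead. By (5.3),

$$1-6q\le\frac1V\sum_v\Big(\|\mu_v\|-\frac{o_v}{8wQ^2}\Big).$$

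Also $\|\mu_v\|\le\|\mu_T\|$ whenever $v\in T$, so the average of $\|\mu_v\|$ is at most one. For the random set $T$ and its first site $v$, we conclude that

$$E\big(\|\mu_T\|-\|\mu_v\|\big)\le6q,\qquad E\,o_v\le48wQ^2q. \tag{5.5}$$

We restate this in a more convenient form. A *pattern* $\pi$ is a nonempty set of at most five pairs $(u,i)$. It defines a positive measure $P_\pi$: take $t_1,\dots,t_5$ uniform, and weight the labelings of $T=\{(u,t_i):(u,i)\in\pi\}$ by $|\mu_T|$. Write $H_u^i$ for the value at $(u,t_i)$. This family of measures is symmetric under permutations of the indices $i$.

If $\pi'\subseteq\pi$ and an event $\mathcal E$ depends only on the $t_i$ and the values in $\pi'$, then

$$P_{\pi'}(\mathcal E)\le P_\pi(\mathcal E)\le P_{\pi'}(\mathcal E)+\beta. \tag{5.6}$$

Indeed, the marginal of $|\mu_T|$ dominates $|\mu_{T'}|$. The excess has mass $\|\mu_T\|-\|\mu_{T'}\|\le\|\mu_T\|-\|\mu_v\|$ for any $v\in T'$. Each ordered choice of five pairs has probability at least $(10N)^{-5}$. So (5.5) and (5.1) bound the mean excess by $\beta$.

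By (5.6), the total masses of any two singleton patterns differ by at most $\beta$. Their average lies in $[1-6q,1]$. Hence every $P_\pi$ has total mass between $1/2$ and $2$.

Write $\Pr(\mathcal E)$ for the mass of an event under the pattern of pairs named in its definition. From (5.6) we obtain a *local union bound*. If $\mathcal E\subseteq\mathcal E_1\cup\dots\cup\mathcal E_k$ on admissible labelings, and these events together name at most five pairs, then

$$\Pr(\mathcal E)\le\sum_{i=1}^k\big(\Pr(\mathcal E_i)+\beta\big). \tag{5.7}$$

Finally, (5.5) and (5.1) give, for each node $u$,

$$\Pr\{H_u^1\notin\Lambda_{(u,t_1)}\}\le\beta. \tag{5.8}$$

### 5.5. Short lists produce a satisfying assignment

We show that a single fingerprint at $u$ essentially determines all the bits below $u$. A node counts as its own descendant.

**Lemma 5.1.** *For each node $u$ of height $d$ there is a map $D_u$, from $\mathbb Z_K^2$ to assignments of the leaves below $u$, with the following property. Put $Y_u^i=D_u(t_i,H_u^i)$. Then for every descendant $\tau$ of $u$,*

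$$\Pr\{H_\tau^2\ne f_\tau(Y_u^1;t_2)\}\le e_d:=\tfrac{16}3(4^d-1)\beta.$$

*Proof.* At a leaf, let $D_u$ return the value when it is a bit. Rule 1 gives error zero.

Suppose the claim holds, with error $e=e_{d-1}$, for the children $u',u''$ of $u$. Concatenate their decoded strings to form

$$Z=(Y_{u'}^3,Y_{u''}^4).$$

For $i\in\{1,2\}$ and a descendant $\tau$ of $u$, let $\mathcal A_\tau^i=\{H_\tau^i\ne f_\tau(Z;t_i)\}$. Then

$$\Pr(\mathcal A_\tau^i)\le2e+2\beta. \tag{5.9}$$

For $\tau\ne u$ this follows from the induction hypothesis, symmetry and (5.6). For $\tau=u$, use rule 2 and apply (5.7) to the five pairs $(u',3),(u'',4),(u',i),(u'',i),(u,i)$.

Let $\lambda$ be the distribution of $Z$ under the pattern $\{(u',3),(u'',4)\}$. It has mass at most $2$. Under this pattern, the joint distribution of $Z$ and $t_1$ is exactly the product of $\lambda$ with the uniform law.

Call a string $z$ *frequent* if $\lambda(z)>\beta^2/\ell$. There are at most $2\ell/\beta^2$ frequent strings. Define $D_u(t,j)$ to be a frequent $z$ with $f_u(z;t)=j$ if one exists, and arbitrarily otherwise.

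Let $\mathcal B$ be the event that one of the following occurs:

- $Z$ shares its fingerprint at $t_1$ with a different frequent string;
- $Z$ is not frequent, and $f_u(Z;t_1)\in\Lambda_{(u,t_1)}$.

The first has mass at most $2(2\ell/\beta^2)(N/K)\le4\beta$.

For the second, let $\lambda_t(j)$ be the mass of the infrequent strings with fingerprint $j$ at $t$. Separating equal and unequal pairs of strings gives

$$E_t\sum_j\lambda_t(j)^2\le\frac{2\beta^2}\ell+\frac{4N}K.$$

By Cauchy–Schwarz and (5.1),

$$E_t\sum_{j\in\Lambda_{(u,t)}}\lambda_t(j)\le(2\beta^2+4\beta^3)^{1/2}\le2\beta.$$

Thus $\Pr(\mathcal B)\le6\beta$.

Outside $\mathcal A_u^1$, $\mathcal B$ and the event in (5.8), the string $Z$ is the only frequent string with fingerprint $H_u^1$. In that case $Y_u^1=Z$. These events name three pairs, so (5.7) gives

$$\Pr\{Y_u^1\ne Z\}\le(2e+2\beta)+6\beta+\beta+3\beta=2e+12\beta.$$

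The event in the lemma is contained in $\{Y_u^1\ne Z\}\cup\mathcal A_\tau^2$, which names four pairs. Its mass is therefore at most

$$(2e+12\beta)+(2e+2\beta)+2\beta=4e+16\beta=e_d.\qquad∎$$

At the root, $e_d\le6\beta N^2$. Let $Y=Y^1_{\rm root}$. If $Y$ violates a clause, rule 3 forces $H_\tau^2\ne f_\tau(Y;t_2)$ at one of the clause's three leaves. By (5.7), this violation has mass at most $21\beta N^2$.

All these violations are events under the single measure $P_{\{({\rm root},1)\}}$. Their union has mass at most $21\beta N^3<1/2$, which is less than the total mass. So some value of $Y$ satisfies the formula.

### 5.6. Completion of the proof

*Proof of Theorem 2(b).* If the formula is satisfiable, (5.4) holds. If it is not, local equivalence holds at every typical set, so $F(q)\le me^{-M/3}$. For large $N$ both error terms are below $p/1000$.

Now

$$q=p^{(2w+1)/(3w-1)},$$

and for large fixed $w$ we have $p\le p^{2/3+\varepsilon}\le q$. Monotonicity of $F$ gives the first assertion.

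For the second, take $w=3$. By (1.3), $E\,\mathrm{LEBP}/(m+1)$ is at most $2p$ in one case and at least $q/2$ in the other. The ratio is $M/4$, which exceeds $m^c$ for a small absolute $c>0$. ∎

## 6. Conclusions

We asked how accurately the breakdown of $\ell^1$ recovery can be predicted from an arbitrary given matrix. For real matrices, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the three notions of [1] have three different answers. The mean individual breakdown point can be estimated to any relative accuracy. The mean local breakdown point has approximation threshold exactly two. The global breakdown point admits almost no approximation.

For complex matrices, local breakdown at density $p$ can be told apart from reliability at density about $p^{2/3}$, and the exponent cannot be improved. Over both fields the limit is attained by ordinary random trials.

Our hard complex instances have polynomially small $p$. We have not shown that the exponent $2/3$ remains optimal at small constant densities, and we have not found the best $c$ in Theorem 2(b).

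## Appendix

*Proof of Lemma 3.1.* We first build a matrix $\Phi_0$ with kernel exactly $h(\mathcal S)$. For a vector of length $m$, write $x$ for its heavy part and $\xi_g$ for the sum of its entries in group $g$. Use three sets of rows.

1. The equations $x-W\xi=0$.
2. Independent rational equations $C\xi=0$ defining $\mathcal S$. Scale them so that each column of $\binom WC$ has norm $\nu_g<1$.
3. For each group, the $L-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $L$, multiplied by $\sqrt{(1-\nu_g^2)/(L-1)}$.

The third set forces each group to be constant, so the kernel is $h(\mathcal S)$. All columns have unit norm. There are $n=m-\dim\mathcal S$ rows, so they are independent, and $3m/4\le n<m$.

Let $\Delta(I)$ be the maximum of $\|h_I\|_1-\|h_{I^c}\|_1$ over null vectors of unit $\ell^1$ norm. Note that $\|h(\xi)\|_1\le(1+\sqrt m)\|\xi\|_1\le m\|\xi\|_1$. Under the hypothesis of (i), therefore, $\Delta(I)\ge\gamma/m$. In general,

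$$\|h(\xi)_I\|_1-\|h(\xi)_{I^c}\|_1\le\|(W\xi)_I\|_1-(1-2\varphi(I))\|\xi\|_1.$$

So if the conclusion of (ii) is false, $\Delta(I)\le-\gamma/m$.

These margins survive a perturbation. The matrix $\Phi_0$ is a rational matrix of full row rank whose rows have been scaled by square roots of positive rationals, all of polynomial length. Its least singular value $\sigma$ is thus at least $2^{-\mathrm{poly}}$. If $\|\Phi-\Phi_0\|\le\delta\sigma$ with $\delta\le1/2$, each Euclidean unit null vector of either matrix is within $2\delta$ of the kernel of the other. Hence each $\Delta(I)$ changes by $O(\delta\sqrt m)$. It suffices to find a standard $\Phi$ within a prescribed distance $2^{-\mathrm{poly}}$ of $\Phi_0$.

Use the stereographic map

$$S(y)=\frac{(2y,\ \|y\|_2^2-1)}{\|y\|_2^2+1}.$$

It sends rational vectors of length $n-1$, real or complex, to rational unit vectors. The last entry of each column of $\Phi_0$ is real and has modulus at most $1/\sqrt3$. So each column is the image of a bounded vector, which we approximate by a dyadic vector $y_j$ with polynomially many bits.

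Let column $j$ of $\Phi$ be $S(y_j+tv_j)$, where $t>0$ and $v_j=(j,j^2,\dots,j^{n-1})$. After the positive denominators of $S$ are cleared, each $n\times n$ minor is a polynomial in $t$. Its coefficient of $t^{n+1}$ is

$$2^{n-1}\sum_{n/2\le i\le n-1}\det\big[\,j,\ j^2,\ \dots,\ j^{n-1},\ j^{2i}\,\big]_j,$$

where $j$ runs in increasing order over the selected columns. These are generalized Vandermonde determinants with positive nodes, so the sum is positive.

Each minor is thus a nonzero polynomial whose coefficients have uniformly polynomial bit length. By Cauchy's root bound, none has a nonzero root of modulus below $2^{-\mathrm{poly}}$. A sufficiently small dyadic $t$ of polynomial length gives both general position and the required accuracy. ∎

## References

[1] Y. Tsaig, D.L. Donoho, Breakdown of equivalence between the minimal $\ell^1$-norm solution and the sparsest solution, Signal Process. 86 (2006) 533–548.

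[2] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[3] D.L. Donoho, High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension, Discrete Comput. Geom. 35 (2006) 617–652.

[4] M. Stojnic, Lifting $\ell_1$-optimization strong and sectional thresholds, arXiv:1306.3770.

[5] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

[6] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

[7] A.M. Tillmann, M.E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, IEEE Trans. Inform. Theory 60 (2014) 1248–1259.

[8] V. Bhattiprolu, Inapproximability of $\ell_1\to\ell_2$ subspace distortion, arXiv:2611.22531.

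[9] A. Kulmburg, M. Althoff, On the co-NP-completeness of the zonotope containment problem, Eur. J. Control 62 (2021) 84–91.

[10] C. McDiarmid, Clutter percolation and random graphs, Math. Programming Stud. 13 (1980) 17–25.

[11] E.J. Candès, X. Li, Y. Ma, J. Wright, Robust principal component analysis? J. ACM 58 (3) (2011), Article 11.

[12] A. Gupta, K. Talwar, D. Witmer, Sparsest cut on bounded treewidth graphs: algorithms and hardness results, Proc. STOC, 2013.

[13] J. Håstad, Some optimal inapproximability results, J. ACM 48 (2001) 798–859.

[14] L. Barto, M. Kozik, Combinatorial gap theorem and reductions between promise CSPs, Proc. SODA, 2022.

[15] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.
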